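# Optimal stepwise feedback with full landscape control: exact solution in the weak-signal limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microscopic machine that measures its own state can use fluctuations to offset the cost of a transformation. We determine how well it can do when it equilibrates between quenches, can impose any energy landscape, and has a fixed, weak detector. The state space may be discrete or continuous, and the endpoints need only have finite relative entropy. We let the signal-to-noise amplitude $\sigma$ tend to zero and the number of cycles $N$ grow, with $N\sigma$ fixed. To leading order, the minimum excess work is then the action of a particle in the thermodynamic-length geometry, with the information per measurement as its potential energy. We solve this action problem for every bounded scalar observable read through additive Gaussian noise. Its value is that of a static extremal problem for one entire function, in which the endpoints enter through three Cauchy transforms. For observables with finitely many values, the optimal path follows by quadratures. For large $N\sigma$, the work splits into extraction at the capacity of the detector and two explicit endpoint costs, which replace the thermodynamic length.

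## I. Introduction

The least work needed to transform a small system is well understood when the protocol is fixed in advance. Thermodynamic length governs slow driving [1–3]. If the controller can impose any Hamiltonian and the system equilibrates after each of $N$ quenches, the least dissipation between equilibrium densities $p_0$ and $p_f$ is asymptotically [4–7]

$$
\frac{k_{\rm B}T\,\mathcal L^2}{2N},\qquad \cos\frac{\mathcal L}{2}=\int\sqrt{p_0p_f}\,dx. \tag{1}
$$

The square root of the density follows a great circle, whatever the shapes of the two landscapes.

Much less is known with feedback. Generalized second laws bound the work by the information acquired [8–10], but they do not identify the best protocol with a deadline. Exact protocols with noisy measurements have mainly been found for harmonic traps [11–13]. Optimal transport describes finite-time demons with Langevin dynamics [14], and optimal quenches are known when a quasistatic return is allowed [15].

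Mottes and Brenner [16] reduced feedback under stepwise equilibration to a Bellman recursion valid for any landscape. They solved it for a translated harmonic trap, where the work is a transport cost minus an information gain, and they expected other cases to require numerics. Those cases have an additional difficulty. The landscape determines how informative the next measurement will be, so a detour can pay for itself.

We find the feedback counterpart of Eq. (1), with full control of the landscape and a fixed detector. We work in the weak-signal regime, where transport and information compete over many cycles. Theorem 1 reduces the stochastic control problem, at leading order, to a least-action principle and supplies a feedback law.

For a bounded scalar observable read through Gaussian noise, this action principle is exactly solvable. Theorem 2 gives its value for arbitrary endpoints at every scaled horizon. Theorem 3 gives the optimal path by quadratures when the observable has finitely many values. Theorem 4 gives an explicit long-horizon formula, with an error bound independent of the system. The proofs are in the Supplementary Information.

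## II. Stepwise equilibration and a least-action principle

Let the microstate $x$ range over a standard Borel space with a $\sigma$-finite measure $dx$. We identify a real-valued Hamiltonian $H$ of finite free energy $F$ with its positive equilibrium density $q=e^{-\beta(H-F)}$. All such Hamiltonians are available. The detector returns $o$ with density $K_x(o)$, independent of the Hamiltonian. Write $I(q)$ for the mutual information between $x\sim q$ and $o$, and $D$ for relative entropy.

The cycle is that of Ref. [16]. At step $n=0,\dots,N-1$, a fresh microstate $x_n$ is drawn from $q_n$ and observed. The controller forms the posterior $b_n(x)\propto q_n(x)K_x(o_n)$ and quenches to $q_{n+1}$. Its choice may depend on all observations so far and on independent randomness. The endpoints $q_0=p_0$ and $q_N=p_f$ are prescribed. The work done on the system satisfies

$$
\beta(W-\Delta F)=\sum_{n=0}^{N-1}\ln\frac{q_n(x_n)}{q_{n+1}(x_n)} .
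$$

We admit every policy for which these terms are integrable, and denote the infimum of $\mathbb EW$ by $W_N^*$.

Suppose that $\sup_qI(q)<\infty$. Inserting $b_n$ into each logarithm gives

$$
\beta(\mathbb EW-\Delta F)=\sum_n\mathbb E\bigl[D(b_n\|q_{n+1})-I(q_n)\bigr]
\ \ge\ \sum_n\bigl[D(\bar q_n\|\bar q_{n+1})-I(\bar q_n)\bigr], \tag{2}
$$

where $\bar q_n=\mathbb Eq_n=\mathbb Eb_n$. The inequality uses joint convexity of $D$ and concavity of $I$.

### A. Weak-signal limit and feedback law

Since $\mathcal L\le\pi$, the transport cost (1) is of order $1/N$, while the accumulated information is of order $NI$. They are comparable when $I\sim N^{-2}$. We therefore call a family of detectors, indexed by $\sigma\to0$, *weak* if for some constant $\kappa$

$$
\sup_{x,x'}\chi^2(K_x\|K_{x'})\le\kappa\sigma^2,\qquad
\frac{I(p)}{\sigma^2}\to\mathcal I(p)\quad\text{uniformly in }p. \tag{3}
$$

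Here $\chi^2(p\|q)=\int p^2/q-1$.

For a path of densities $p(t)=\psi(t)^2$, with $\psi\ge0$ and $\psi\in H^1([0,\tau];L^2)$, define

$$
\mathcal A[p]=\int_0^\tau\Bigl(2\|\dot\psi\|^2-\mathcal I(p)\Bigr)dt,\qquad
S_\tau=\inf_{p(0)=p_0,\ p(\tau)=p_f}\mathcal A[p]. \tag{4}
$$

The kinetic term is half the squared speed in the Fisher metric. Call a path *regular* if $\ln p(t,x)$ is Lipschitz in $t$, uniformly in $x$.

Given a regular path, put $p_n=p(n\tau/N)$. With $r=N-n$ cycles remaining, consider the feedback law

$$
q_{n+1}=\frac{r-1}{r}\,\tilde b_n+\frac1r\,p_{n+1},\qquad
\tilde b_n=\frac{b_n\,p_{n+1}/p_n}{\int b_n\,p_{n+1}/p_n}. \tag{5}
$$

It carries the posterior one step along the path and then mixes it with the planned density. The weights are those found for trap centers in Ref. [16]. Here they act on Boltzmann distributions, as in fixed-share prediction [17].

**Theorem 1 (least action).** *Fix endpoints with $D(p_0\|p_f)<\infty$ and a weak family of detectors. If $\sigma\to0$ and $N\sigma\to\tau\in(0,\infty)$, then*

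$$
\beta(W_N^*-\Delta F)=\sigma S_\tau+o(\sigma). \tag{6}
$$

*For any regular path between the endpoints, the law (5) achieves $\beta(\mathbb EW-\Delta F)\le\sigma\mathcal A[p]+o(\sigma)$.*

The proof also shows that the law (5), preceded by a short open-loop stage, comes arbitrarily close to $S_\tau$ for all these endpoints.

## III. Exact solution for a scalar readout

Suppose from now on that

$$
o=\sigma h(x)+\xi,\qquad \xi\sim\mathcal N(0,1), \tag{7}
$$

where $h$ is bounded and not almost everywhere constant. It may be a position in a finite domain, a threshold, or the brightness of a molecular conformation. After shifting $h$ and rescaling $\sigma$, its essential infimum is $-1$ and its essential supremum is $1$. This family is weak (Sec. S1), with

$$
\mathcal I(p)=\tfrac12v(p),\qquad v(p)=\operatorname{Var}_p h .
$$

Theorems 2–4 use only this form of $\mathcal I$.

The endpoints enter the solution through three Cauchy transforms,

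$$
G_0(z)=\int\frac{p_0\,dx}{z-h},\qquad
G_f(z)=\int\frac{p_f\,dx}{z-h},\qquad
G_{0f}(z)=\int\frac{\sqrt{p_0p_f}\,dx}{z-h}.
$$

Let $\mathcal F_\tau$ be the convex set of entire functions $\Phi$ such that

$$
\sup_z\,(1+|z|)\,e^{-\tau|\operatorname{Im}z|/2}|\Phi(z)|<\infty,\qquad
|G_{0f}(u)+\Phi(u)|^2\le G_0(u)G_f(u)\quad(u\in\mathbb R,\ |u|>1). \tag{8}
$$

The first condition says that $\Phi$ is band-limited, with the horizon as its bandwidth. Measure its growth along the imaginary axis by

$$
J(\Phi)=\liminf_{y\to+\infty}2y\Bigl\{1-y\,e^{-\tau y/2}\bigl(|\Phi(iy)|-|\Phi(-iy)|\bigr)\Bigr\}.
$$

**Theorem 2 (exact minimum action).** *For the readout (7), any positive endpoint densities and any $\tau>0$,*

$$
\boxed{\,S_\tau=\min_{\Phi\in\mathcal F_\tau}J(\Phi).\,} \tag{9}
$$

The optimization over feedback policies has become a problem about one function of one variable, regardless of the number of microstates or their dimension.

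The proof extends the angle $\mathcal L/2$ of Eq. (1) to a function $\Theta(z)$. For finitely valued $h$, we construct it so that

$$
\sqrt{G_0G_f}\,\cos\Theta=G_{0f}+\text{an entire function},\qquad
2\Theta(z)=\tau z+\text{const}+\frac{S_\tau}{z}+O(z^{-2}).
$$

The leading coefficient of $G_{0f}$ is the overlap in Eq. (1). With feedback, the overlap must be resolved according to the value of $h$, and the work appears as the $1/z$ coefficient of the resulting length $2\Theta$.

### A. Optimal protocol by quadratures

Let $h$ take the values $-1=a_1<\dots<a_M=1$ on sets $X_i$ of positive measure. The state space itself may still be continuous. Put $P_i=\int_{X_i}p$. Let $\mathcal L_i$ be the length (1) between $p_0$ and $p_f$ conditioned on $X_i$.

The function $G(z)=\sum_iP_i/(z-a_i)$ has one zero $u_j$ in each gap $(a_j,a_{j+1})$. These zeros are coordinates on the open simplex, with

$$
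P_i=\frac{\prod_j(a_i-u_j)}{\prod_{k\ne i}(a_i-a_k)}. \tag{10}
$$

Put $\rho_j=-1/G'(u_j)>0$. For real constants $\ell_i$ and $f_i$ with $\sum_if_i=0$, set

$$
R(u)=1+\sum_i\left[\frac{\ell_i^2}{(u-a_i)^2}+\frac{f_i}{u-a_i}\right].
$$

In each open gap, take a trajectory $u_j(s)$, $0\le s\le\bar s_j$, that runs from the zero of $G_0$ to the zero of $G_f$ and obeys

$$
u''=-\tfrac12R'(u),\qquad (u')^2+R(u)=0. \tag{11}
$$

Require, for one further constant $\bar m$ and every $i$,

$$
\sum_j\int_0^{\bar s_j}\frac{ds}{a_i-u_j}=\tau(a_i-\bar m),\qquad
\ell_i\Bigl[\tau+\sum_j\int_0^{\bar s_j}\frac{ds}{(a_i-u_j)^2}\Bigr]=\mathcal L_i. \tag{12}
$$

These are $2M$ equations for $2M$ free constants. On nonconstant trajectories $ds=|du|/\sqrt{-R(u)}$, so the integrals are hyperelliptic.

**Theorem 3 (optimal path).** *For the readout (7) with finitely valued $h$, and any $\tau>0$, Eqs. (11) and (12) have a solution. Every solution gives the global minimum,*

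$$
S_\tau=\frac\tau2\sum_i\bigl(\ell_i^2+f_ia_i\bigr)-\sum_j\bar s_j. \tag{13}
$$

*A minimizing path is obtained by running trajectory $j$ on the clock $ds_j/dt=\rho_j$, recovering $P_i$ from Eq. (10), and moving the conditional density on $X_i$ along its great circle at Fisher speed $\ell_i/P_i$. If $\ln(p_0/p_f)$ is bounded, this path is regular, and the law (5) attains Eq. (6).*

The boundedness condition is automatic on a finite state space.

### B. Transport–information decomposition at long horizons

For a density $p$, define

$$
\Lambda(p)=\frac1\pi\int_1^\infty
\ln\!\left[\frac{u^2/(u^2-1)^2}{\bigl\langle\frac1{u-h}\bigr\rangle_p\bigl\langle\frac1{u+h}\bigr\rangle_p}\right]\frac{u\,du}{\sqrt{u^2-1}}. \tag{14}
$$

For finitely valued $h$, this evaluates to

$$
\Lambda=1+\sum_i\sqrt{1-a_i^2}-\sum_j\sqrt{1-u_j^2}. \tag{15}
$$

**Theorem 4 (long horizons).** *For the readout (7), any positive endpoint densities and any $\tau>0$, we have $0\le\Lambda\le2$ and*

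$$
-\frac{2\pi^2}{\tau}\ \le\ S_\tau-\Bigl[\Lambda(p_0)+\Lambda(p_f)-\frac\tau2\Bigr]\ \le\ \frac{\pi^2}{2\tau}. \tag{16}
$$

Taking first the limit of Theorem 1 and then large $N\sigma$, we obtain

$$
\beta(W_N^*-\Delta F)\simeq
\underbrace{\sigma\bigl[\Lambda(p_0)+\Lambda(p_f)\bigr]}_{\text{endpoint costs}}
-\underbrace{N\sigma^2/2}_{\text{extraction at capacity}} .
$$

The distance between the endpoints has dropped out. The controller moves toward a landscape that divides the probability equally between the extreme values of $h$, where $v=1$. It extracts work there and leaves in time to reach the target.

Two consequences are immediate. First, $S_\tau<0$ whenever $\tau>9.1$, for all endpoints and observables. Second, the open-loop geodesic can be far from optimal. If $p_0=p_f$, it has action $-\tau v(p_0)/2$, and at long horizons the optimum extracts $1/v(p_0)$ times as much.

For example, take a rotor with flat initial and final landscapes and $h(x)=\cos x$. Then $v(p_0)=1/2$, and Eq. (14) gives $\Lambda=1$. The optimal action is $-\tau/2+2+O(1/\tau)$, compared with $-\tau/4$ for staying near the flat landscape.

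### C. Per-cycle overhead and Landauer cost

An overhead of $\hat c\,\sigma^2k_{\rm B}T/2$ per cycle changes the scaled cost to $S_\tau+\hat c\tau/2$. By Eq. (16), as $\tau\to\infty$ this tends to $+\infty$ if $\hat c>1$ and to $-\infty$ if $\hat c<1$. The threshold is the leading-order capacity of the detector, whatever the endpoints.

Now charge the minimal cost $k_{\rm B}T\,I(q_n)$ of creating and resetting each record [10]. By Eq. (2) and joint convexity, the total excess work is at least $k_{\rm B}T\sum_nD(\bar q_n\|\bar q_{n+1})$. This is exactly the dissipation of the open-loop protocol $(\bar q_n)$. With full control, feedback that pays for its records therefore never beats the best open-loop protocol. This statement holds for every $N$ and every fixed detector of finite capacity.

## IV. Discussion

At weak signal, feedback adds a potential to the geometry of thermodynamic length. For a bounded scalar readout the potential is a variance, and the resulting boundary-value problem can be solved exactly.

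The closest results are Ref. [16], which treats feedback for one family of landscapes, and Refs. [5,7], which treat all landscapes without feedback. In the harmonic model every trap position is equally informative, so the transport term keeps its open-loop value. Here the information changes the route, and at long horizons the endpoint costs (14) replace the thermodynamic length altogether.

The integrable mechanics is classical. The $u_j$ are Neumann's coordinates, and the quartic potential $v(\psi^2)$ belongs to a known hierarchy of separable potentials on the sphere [18,19]. The terms $\ell_i^2/P_i$ are Rosochatius terms [20]. The conserved function of Sec. S3 follows the squared-eigenfunction method [21], applied to an operator of Jaulent–Miodek type [22]. The proof of Eq. (9) adapts Chebyshev's alternation argument. What is new is the reduction of optimal feedback to this system and its global solution with prescribed endpoints.

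The results have definite limits. They require complete equilibration and unrestricted landscapes, and they give the work only to leading order in $\sigma$. The model of Ref. [16] has restricted control and an unbounded readout, and it is solved at every noise level, so it is not a special case. Theorem 1 also covers simultaneous readouts of several bounded observables, but we have no exact solution for them. That problem, together with restricted control and incomplete relaxation, remains open.

---

# SUPPLEMENTARY INFORMATION

## S1. Least-action principle: proof of Theorem 1

Condition (3) remains valid, with a larger $\kappa$, when $\sigma$ is replaced by $\tau/N$. We may therefore take $\sigma=\tau/N$. The letter $c$ denotes constants independent of $N$, and $\mathcal H_k=\sum_{j=1}^k1/j$. Put $d(a,b)=a\ln(a/b)-a+b\ge0$, so that $D(p\|q)=\int d(p,q)$.

### A. Weak detectors

Write $pK=\int pK_x\,dx$. By convexity, both $\chi^2(K_x\|pK)$ and $\chi^2(pK\|K_x)$ are at most $\kappa\sigma^2$. Also, $I(p')\le\int p'D(K_x\|pK)\,dx$, with equality at $p'=p$. Since $D\le\chi^2$,

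$$
0\le I(p)\le\kappa\sigma^2,\qquad |I(p)-I(p')|\le\kappa\sigma^2\|p-p'\|_1. \tag{S1}
$$

In particular, $\mathcal I$ is bounded and Lipschitz.

For the readout (7), $\chi^2(K_x\|K_{x'})\le e^{4\sigma^2}-1$. With $m=\langle h\rangle_p$,

$$
I(p)=\tfrac12\sigma^2v(p)-D\bigl(pK\,\|\,\mathcal N(\sigma m,1)\bigr).
$$

The last divergence is at most the corresponding $\chi^2$, which equals

$$
\iint p(x)p(x')\,e^{\sigma^2(h(x)-m)(h(x')-m)}\,dx\,dx'-1=O(\sigma^4)
$$

uniformly in $p$. This verifies (3). The same computation applies to bounded vector-valued $h$.

### B. Lower bound

**Lemma S1.** *For positive densities $q_0,\dots,q_k$,*

$$
\sum_{n<k}D(q_n\|q_{n+1})\ge\frac{\|\sqrt{q_k}-\sqrt{q_0}\|^2}{L_k},\qquad L_k=\frac{k+\mathcal H_k+2}{2}.
$$

*Proof.* It suffices to prove the pointwise inequality for $d$ and positive numbers $a_0,\dots,a_k$.

If $b\le a$, then $d(a,b)\ge2(\sqrt a-\sqrt b)^2$. Indeed, with $b=at^2$, the difference vanishes at $t=1$ and has derivative $-2a(1-t)^2/t\le0$. When $a_k\le a_0$, sum this over the descending steps and apply Cauchy–Schwarz.

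When $a_k>a_0$, use

$$
d(a,b)=\max_g\,[b(1-e^{-g})-ag]\ge b(g-g^2/2)-ag\qquad(g\ge0).
$$

Take $g_0=1/(1+y)$ with $y>0$, and $g_{n+1}=g_n-g_n^2/2$. The sum of the lower bounds telescopes to $a_kg_k-a_0g_0$. From $1/g_{n+1}=1/g_n+1/(2-g_n)$ we first get $g_n\le2/(n+2)$. It follows that $1/(2-g_n)\le\frac12\bigl(1+\frac1{n+1}\bigr)$, and so $1/g_k\le y+L_k$. The sum is thus at least $a_k/(y+L_k)-a_0/y$. Now choose $y=L_k\sqrt{a_0}/(\sqrt{a_k}-\sqrt{a_0})$. ∎

For the lower bound in Eq. (6), we need only consider policies with $\beta(\mathbb EW-\Delta F)\le\sigma(S_\tau+1)$. Equations (2) and (S1) give $\sum_nD(\bar q_n\|\bar q_{n+1})\le c\sigma$ for these.

Fix $k$ and divide the cycles into blocks of lengths between $k$ and $2k$. By Lemma S1, the vectors $\sqrt{\bar q_n}$ in one block are within $O(\sqrt{k\sigma})$ of each other. Join the block endpoints by great-circle arcs at constant speed, allowing time $\sigma$ per cycle. This defines a path $p(t)$ from $p_0$ to $p_f$.

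A block of length $k'$ and angle $\theta$ has kinetic action $2\theta^2/(k'\sigma)$. Its angle is $1+o(1)$ times its chord. Lemma S1 therefore gives

$$
\sigma\int_0^\tau2\|\dot\psi\|^2dt\le\Bigl(1+\frac{\mathcal H_{2k}+2}{k}+o(1)\Bigr)\sum_nD(\bar q_n\|\bar q_{n+1}).
$$

By (3) and (S1), $\sum_nI(\bar q_n)=\sigma\int\mathcal I(p)\,dt+o(\sigma)$. Hence, uniformly over these policies,

$$
\beta(\mathbb EW-\Delta F)\ge\sigma S_\tau-c\sigma\,\frac{\mathcal H_{2k}+2}{k}-o(\sigma).
$$

Let $\sigma\to0$ and then $k\to\infty$.

### C. Work of the feedback law

Let the path be regular. Then $g_n=\ln(p_{n+1}/p_n)$ satisfies $|g_n|\le\gamma\sigma$ for a constant $\gamma$.

**Tracking error.** Put $Z(q,p)=\chi^2(p\|q)+D(q\|p)$. We follow $Z$ through the three operations in Eq. (5).

For a Bayesian update $q\to b$,

$$
\mathbb E\int\frac{p^2}{b}=\int\frac{p^2}{q}\bigl[1+\chi^2(qK\|K_x)\bigr],\qquad
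\mathbb ED(b\|p)=D(q\|p)+I(q).
$$

Thus $\mathbb EZ(b,p)\le(1+\kappa\sigma^2)Z(q,p)+2\kappa\sigma^2$.

For the transport step we use the perturbation argument of Holley and Stroock [23]. If $b\propto\varrho p$, then

$$
Z(b,p)=\frac12\iint p(x)p(x')\frac{(\varrho(x)-\varrho(x'))^2}{\varrho(x)\varrho(x')}
+\frac{\inf_{a>0}\int p\,d(\varrho,a)}{\int p\varrho}.
$$

Passing from $(b_n,p_n)$ to $(\tilde b_n,p_{n+1})$ keeps $\varrho$ and multiplies $p$ by $e^{g_n}$. It changes $Z$ by a factor between $e^{-2\gamma\sigma}$ and $e^{2\gamma\sigma}$.

For the mixing step, convexity gives $Z(q_{n+1},p_{n+1})\le\frac{r-1}rZ(\tilde b_n,p_{n+1})$.

Set $z_n=\mathbb EZ(\tilde b_n,p_{n+1})$. We have shown that $z_0\le c\sigma^2$ and, for $r=N-n\ge2$,

$$
\frac{z_{n+1}}{r-1}\le(1+c\sigma)\frac{z_n}{r}+\frac{c\sigma^2}{r-1}.
$$

Since $N\sigma=\tau$, iteration yields

$$
z_n\le c\,r\,\sigma^2\mathcal H_N. \tag{S2}
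$$

This tends to zero uniformly in $n$. By Pinsker's inequality, so do $\mathbb E\|q_n-p_n\|_1$ and $\mathbb E\|b_n-p_n\|_1$. Therefore

$$
\sum_n\mathbb EI(q_n)=\sigma\int_0^\tau\mathcal I(p)\,dt+o(\sigma). \tag{S3}
$$

**Cycles with $r\ge2$.** Write $q_{n+1}=\tilde b_n(1+w/r)$, where $w=p_{n+1}/\tilde b_n-1\ge-1$. We have

$$
\int\tilde b_nw=0,\qquad \mathbb E\int\tilde b_nw^2\le z_n,\qquad |b_n/\tilde b_n-1|\le c\sigma .
$$

Since $-\ln(1+y)\le-y+y^2$ for $y\ge-\frac12$,

$$
\mathbb ED(b_n\|q_{n+1})\le\mathbb ED(b_n\|\tilde b_n)+\frac{c\sigma\sqrt{z_n}}r+\frac{cz_n}{r^2}.
$$

By (S2), the last two terms sum to $O(\sigma^2\sqrt{N\mathcal H_N}+\sigma^2\mathcal H_N^2)=o(\sigma)$. Moreover,

$$
D(b_n\|\tilde b_n)=\ln\!\int b_ne^{g_n}-\int b_ng_n\le\tfrac12\int b_ng_n^2+O(\sigma^3).
$$

The expectation of the right side is $\frac12\int p_ng_n^2+o(\sigma^2)=2\|\sqrt{p_{n+1}}-\sqrt{p_n}\|^2+o(\sigma^2)$. Its sum is at most $\sigma\int2\|\dot\psi\|^2dt+o(\sigma)$.

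**Last cycle.** With $n=N-1$,

$$
D(b_n\|p_f)\le D(b_n\|p_n)+D(p_n\|p_f)+\gamma\sigma\|b_n-p_n\|_1 .
$$

By (S2), this has expectation $o(\sigma)$. Combining these estimates with (S3) and the identity in Eq. (2) proves the second claim of Theorem 1.

### D. General endpoints

For large $\nu$, define

$$
\mu=(1-1/\nu)\min(p_0,\nu p_f),\qquad \eta=1-\int\mu,\qquad p'=\frac{p_0-\mu}{\eta}.
$$

Then $\eta>0$, and $\eta\to0$ as $\nu\to\infty$. Since $p'\le p_0/\eta$, we have $D(p'\|p_f)<\infty$.

Use the first $k=\lceil\sqrt\eta N\rceil$ cycles for the open-loop protocol

$$
q_n=\mu+\eta\bigl(p'\cos^2\theta_n+p_f\sin^2\theta_n\bigr),\qquad\theta_n=\frac{\pi n}{2k}.
$$

For $n\le k-2$, data processing and $D\le\chi^2$ for the mixture weights bound the cost of a step by

$$
4\eta\,\frac{\sin^2(\theta_n+\theta_{n+1})\sin^2\theta_1}{\sin^22\theta_{n+1}}\le\frac{4\pi^2\eta}{k^2}.
$$

By convexity, the last step costs at most $\eta\sin^2\theta_1\,D(p'\|p_f)$. The total is at most $4\pi^2\sqrt\eta/N+O(N^{-2})$. This stage ends at $\mu+\eta p_f$, which has bounded log-ratio to $p_f$ and lies within $2\eta$ of $p_0$ in $L^1$.

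Now take a path of nearly minimal action and inscribe a fine broken geodesic. This does not increase the kinetic term, and it changes the potential term arbitrarily little. The action of a broken geodesic is continuous in its nodes and its duration. Move the first node to $\mu+\eta p_f$, move the interior nodes to nearby densities with bounded log-ratio to $p_f$, and shorten the duration to $(1-\sqrt\eta)\tau$.

The resulting path is regular, and its action is arbitrarily close to $S_\tau$ for large $\nu$. Applying Sec. S1.C to the remaining cycles completes the proof of Theorem 1. ∎

## S2. Reduction to finitely many states

From here on, $\mathcal I=v/2$.

### A. Rounding the observable

Enlarge the microstate by a variable $\omega\in[0,1]$, uniform and independent of $x$ at both endpoints. This leaves $S_\tau$ unchanged. Paths lift isometrically, and the map $\psi\mapsto(\int\psi^2d\omega)^{1/2}$ is 1-Lipschitz and preserves $v$.

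For odd $n$, let $h_n(x,\omega)$ round $h(x)$ to one of its two neighbors in the grid $\{-1+2k/n\}_{k=0}^n$, with $\int h_n\,d\omega=h$. Then $h_n$ takes both values $\pm1$ on sets of positive measure and never takes the value $0$. The variances of $h$ and $h_n$ differ by at most $4/n$ under every density. Hence

$$
|S_\tau^{(n)}-S_\tau|\le2\tau/n. \tag{S4}
$$

### B. Finitely valued observables

Let $\psi_i$ be the restriction of $\psi$ to $X_i$. Map it to the planar vector with length $\|\psi_i\|$ and polar angle $\min\{\angle(\psi_i,\psi_i(0)),\mathcal L_i/2\}$. This *folding* preserves $P_i$, and it is 1-Lipschitz by the triangle inequality for angles. Conversely, the planar sector of opening $\mathcal L_i/2$ is isometric to the cone generated by the restrictions of $\sqrt{p_0}$ and $\sqrt{p_f}$. Thus $S_\tau$ is the least action among unit-norm paths in the product of these sectors.

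Each opening is less than $\pi/2$, so we can rotate each sector to lie strictly between the positive coordinate axes. We obtain a model with $2M$ microstates, positive endpoints, and the same $G_0$, $G_f$ and $G_{0f}$. By folding, its least action over the whole unit sphere of $\mathbb R^{2M}$ is also $S_\tau$.

The Lagrangian is smooth on this compact sphere, so a minimizer exists and all minimizers are smooth. After folding, we may take one that lies in the sectors. Its Euler–Lagrange equation is

$$
4\ddot\psi_x+\Omega(h_x,t)\psi_x=0,\qquad \Omega(z,t)=z^2-2m(t)z+\lambda(t), \tag{S5}
$$

where $m=\sum_xh_x\psi_x^2$ and $\lambda$ is a real Lagrange multiplier.

We record three properties.

**Positivity.** Every $\psi_x$ is strictly positive. At an interior zero, the nonnegative function $\psi_x$ would have zero derivative, and Eq. (S5) would force it to vanish identically.

**Global optimality.** In the variables $p_x=\psi_x^2$, the Lagrangian

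$$
\sum_x\frac{\dot p_x^2}{2p_x}-\frac12\sum_xh_x^2p_x+\frac12m^2
$$

is jointly convex in $(p,\dot p)$. Every positive stationary path with the given endpoints therefore minimizes the action among positive paths, and so has action $S_\tau$.

**Regularity.** On $X_i$, a smooth positive path in the sectors lifts to a combination of $\sqrt{p_0}$ and $\sqrt{p_f}$ with smooth nonnegative coefficients that never both vanish. It is regular if $\ln(p_0/p_f)$ is bounded.

## S3. Spectral formula: proof of Theorem 2

Until Sec. S3.D we work with the minimizer of Sec. S2.B.

### A. Conserved function and spectral angle

Define

$$
G(z,t)=\sum_x\frac{\psi_x^2}{z-h_x},\qquad
Y(z,t)=z-m+4\sum_x\frac{\dot\psi_x^2}{z-h_x}.
$$

Equation (S5) and the identity $\Omega(h,t)=\Omega(z,t)-(z-h)(z+h-2m)$ give

$$
2\ddot G=Y-\Omega G,\qquad \dot Y=-\Omega\dot G .
$$

Consequently $\mathcal R(z)=GY-\dot G^2$ does not depend on time. For real $|u|>1$, Cauchy–Schwarz and then Jensen's inequality give

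$$
\mathcal R(u)\ge(u-m)\,G(u,t)\ge1. \tag{S6}
$$

Let $\mathcal E=2\|\dot\psi\|^2+v/2$ be the conserved energy. At large $z$,

$$
\mathcal R=1+\frac{2\mathcal E}{z^2}+O(z^{-3}),\qquad \frac1G=z-m-\frac vz+O(z^{-2}).
$$

The Lagrangian equals $\mathcal E-v$. With $\bar m=\tau^{-1}\int m\,dt$, we obtain

$$
\Theta(z):=\frac12\int_0^\tau\frac{\sqrt{\mathcal R}}{G}\,dt
=\frac\tau2(z-\bar m)+\frac{S_\tau}{2z}+O(z^{-2}). \tag{S7}
$$

Comparison with the great circle gives $\mathcal E\tau=S_\tau+\int v\,dt\le\pi^2/(2\tau)+\tau$. Thus these expansions hold for $|z|\ge z_*$, where $z_*$ and all error constants depend **only on $\tau$**.

Consider the equation

$$
4\ddot\zeta+\Omega(z,t)\zeta=0. \tag{S8}
$$

Let $A(z)$ and $B(z)$ be the values at time $\tau$ of its solutions with initial data $(\zeta,\dot\zeta)=(1,0)$ and $(0,1)$. They are entire and real on the real axis. Put

$$
C(z)=G_0(z)A(z)+\tfrac12\dot G(z,0)B(z).
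$$

Since $\psi_x(\tau)=\psi_x(0)A(h_x)+\dot\psi_x(0)B(h_x)$, the functions $C$ and $G_{0f}$ have the same simple poles and residues. So $C-G_{0f}$ is entire.

For $|z|\ge z_*$, set

$$
\zeta_\pm(t)=\sqrt{G_0G}\,\exp\Bigl(\pm\frac i2\int_0^t\frac{\sqrt{\mathcal R}}{G}\Bigr),\qquad\sqrt{G_0G}\sim\frac1z .
$$

These solve (S8), because

$$
\frac{\ddot\zeta_\pm}{\zeta_\pm}=\frac{2G\ddot G-\dot G^2-\mathcal R}{4G^2}=-\frac\Omega4 .
$$

Their initial data are $G_0$ and $\frac12\bigl(\dot G(z,0)\pm i\sqrt{\mathcal R}\bigr)$. Evaluating at time $\tau$ gives

$$
C=\sqrt{G_0G_f}\cos\Theta,\qquad
B=\frac{2\sqrt{G_0G_f}}{\sqrt{\mathcal R}}\sin\Theta. \tag{S9}
$$

By analytic continuation,

$$
C^2+\tfrac14\mathcal RB^2=G_0G_f \tag{S10}
$$

holds everywhere away from the poles.

### B. The extremal function

Set

$$
\Phi_*=C-G_{0f}-\tfrac i2B .
$$

This function is entire. By (S7), (S9) and the maximum principle, it satisfies the first condition in (8), with a bound depending only on $\tau$. For real $|u|>1$, Eqs. (S6) and (S10) give

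$$
|G_{0f}+\Phi_*|^2=C^2+\tfrac14B^2\le G_0G_f .
$$

Thus $\Phi_*\in\mathcal F_\tau$.

At large $z$, we have $G_{0f}+\Phi_*=\sqrt{G_0G_f}\,[e^{-i\Theta}+O(z^{-2})\sin\Theta]$. The first moments of $h$ are real, so $|G_0G_f|^{1/2}(\pm iy)=y^{-1}(1+O(y^{-2}))$. Equation (S7) now yields

$$
ye^{-\tau y/2}|\Phi_*(iy)|=1-\frac{S_\tau}{2y}+O(y^{-2}),\qquad
ye^{-\tau y/2}|\Phi_*(-iy)|=O(y^{-2}). \tag{S11}
$$

Hence $J(\Phi_*)=S_\tau$. The same expansion gives

$$
ye^{-\tau y/2}|B(\pm iy)|=1-\frac{S_\tau}{2y}+O(y^{-2}). \tag{S12}
$$

### C. Optimality

**Lemma S2.** *The function $B$ is positive on $[-1,1]$. All its zeros are real and simple, and $C/B'>0$ at each of them.*

*Proof.* Suppose $B(u)=0$ for some $u\in\mathbb C$. Let $\zeta$ solve (S8) at $z=u$ with initial data $(0,1)$, so that $\zeta(\tau)=0$. The polynomial

$$
\varphi(z)=\int_0^\tau\bigl(4|\dot\zeta|^2-\Omega(z,t)|\zeta|^2\bigr)dt
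$$

is a real quadratic with negative leading coefficient. Integration by parts gives $\varphi(u)=0$.

At $z=\pm1$, Eq. (S8) has a positive solution $\psi_x$, with $h_x=\pm1$. A second integration by parts gives

$$
\varphi(\pm1)=4\int_0^\tau\psi_x^2\,\Bigl|\frac{d}{dt}\frac{\zeta}{\psi_x}\Bigr|^2dt>0 .
$$

So $u$ is real, $|u|>1$, and $-\varphi'(u)$ has the sign of $u$. Also $B(1)=\psi_x(0)\psi_x(\tau)\int\psi_x^{-2}dt>0$ for $h_x=1$, which proves positivity on $[-1,1]$.

Differentiate (S8) in $z$, multiply by $\zeta$ and integrate by parts. The result is

$$
4B'(u)\,\dot\zeta(\tau)=\int_0^\tau\partial_z\Omega(u,t)\,\zeta^2dt=-\varphi'(u).
$$

In particular, the zero is simple. The Wronskian identity gives $A(u)\dot\zeta(\tau)=1$. Therefore $C(u)/B'(u)=-4G_0(u)/\varphi'(u)$, which is positive because $G_0(u)$ has the sign of $u$. ∎

Take any $\Phi\in\mathcal F_\tau$ and put $\Psi=G_{0f}+\Phi$. For real $\alpha$, define

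$$
\Psi_\alpha(z)=\tfrac12\Bigl[e^{i\alpha}\Psi(z)+e^{-i\alpha}\overline{\Psi(\bar z)}\Bigr],\qquad
Q=\frac{\Psi_\alpha-C}{B}.
$$

The function $Q$ is meromorphic and real on the real axis. Its poles are real and simple, and all its residues are nonpositive:

- At a level $a_i$, the residue is $(\cos\alpha-1)B(a_i)^{-1}\int_{X_i}\sqrt{p_0p_f}\le0$.
- At a zero of $B$, Eqs. (8) and (S10) give $|\Psi_\alpha|\le|C|$. Lemma S2 then gives $(\Psi_\alpha-C)/B'\le0$.

On the large circles $|z-\bar m|=(2k+1)\pi/\tau$, Eq. (S7) implies $|\sin\Theta|\ge c\,e^{\tau|\operatorname{Im}z|/2}$ with $c>0$. By (8) and (S9), $Q$ is uniformly bounded on these circles. Integrating $Q(z)/(z^2+y^2)$ over them gives, for $y>0$,

$$
\operatorname{Im}Q(iy)=-y\sum_u\frac{\operatorname{Res}_uQ}{u^2+y^2}\ge0 .
$$

Now $C/B=\frac12\sqrt{\mathcal R}\cot\Theta=-\frac i2+O(y^{-2})$ at $z=iy$. It follows that

$$
\operatorname{Im}\left\{e^{i\alpha}\left[\frac{\Psi(iy)}{B(iy)}-\frac{\Psi(-iy)}{B(-iy)}\right]\right\}\ge-1-O(y^{-2})
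$$

for every $\alpha$, with an error independent of $\alpha$. The square bracket thus has modulus at most $1+O(y^{-2})$, and

$$
|\Psi(iy)|-|\Psi(-iy)|\le|B(iy)|\bigl(1+O(y^{-2})\bigr).
$$

Since $G_{0f}(\pm iy)$ is bounded at large $y$, Eq. (S12) gives $J(\Phi)\ge S_\tau$. This proves Theorem 2 for finitely valued $h$.

### D. Bounded observables

Use the rounding of Sec. S2.A. The second condition in (8) says that the Hermitian matrix

$$
\int\frac{dx}{|u-h|}\begin{pmatrix}p_0&\sqrt{p_0p_f}\\ \sqrt{p_0p_f}&p_f\end{pmatrix}
+\operatorname{sgn}(u)\begin{pmatrix}0&\Phi(u)\\ \overline{\Phi(u)}&0\end{pmatrix}
$$

is positive semidefinite. Since $1/|u-h|$ is convex in $h\in[-1,1]$, the rounding adds a positive semidefinite matrix to the first term. Hence $\mathcal F_\tau\subset\mathcal F_\tau^{(n)}$, and (S4) gives $J(\Phi)\ge\lim_nS^{(n)}_\tau=S_\tau$ for every $\Phi\in\mathcal F_\tau$.

Conversely, the extremal functions $\Phi_*^{(n)}$ obey the growth bound in (8) and the expansions (S11) with constants independent of $n$. By Montel's theorem, a subsequence converges locally uniformly. The three Cauchy transforms converge off $[-1,1]$, so the limit belongs to $\mathcal F_\tau$. It satisfies (S11) and attains the minimum. ∎

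## S4. Quadratures: proof of Theorem 3

**Separation.** The partial fraction expansion of $1/G$ is

$$
\frac1{G(z)}=z-m-\sum_j\frac{\rho_j}{z-u_j}.
$$

Its expansion at infinity, its value at $a_i$ and its derivative at $a_i$ give

$$
\sum_j\rho_j=v,\qquad
\sum_j\frac{\rho_j}{a_i-u_j}=a_i-m,\qquad
1+\sum_j\frac{\rho_j}{(a_i-u_j)^2}=\frac1{P_i}. \tag{S13}
$$

Equation (10) gives $dP_i/P_i=\sum_jdu_j/(u_j-a_i)$. Since $G(u_j)=0$,

$$
\sum_i\frac{P_i}{(u_j-a_i)(u_k-a_i)}=\frac{\delta_{jk}}{\rho_j},
\qquad\text{and so}\qquad
\sum_i\frac{dP_i^2}{P_i}=\sum_j\frac{du_j^2}{\rho_j}. \tag{S14}
$$

Let $\vartheta_i$ be twice the polar angle in sector $i$, so that it runs from $0$ to $\mathcal L_i$. The kinetic energy is $\frac12\sum_j\dot u_j^2/\rho_j+\frac12\sum_iP_i\dot\vartheta_i^2$. The momenta are $y_j=\dot u_j/\rho_j$ and the conserved quantities $\ell_i=P_i\dot\vartheta_i$.

For any $f$ with $\sum_if_i=0$, put $k_j=y_j^2+R(u_j)$. By (S13), the Hamiltonian of this mechanical system is

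$$
\frac12\sum_j\rho_jy_j^2+\frac12\sum_i\frac{\ell_i^2}{P_i}+\frac v2
=\frac12\sum_j\rho_jk_j+\frac12\sum_i\bigl(\ell_i^2+f_ia_i\bigr). \tag{S15}
$$

Hamilton's equations imply $\dot k_j=-y_j\sum_lk_l\,\partial\rho_l/\partial u_j$. If all $k_j$ vanish initially, they vanish throughout. The equations then reduce to

$$
\dot u_j=\rho_jy_j,\qquad\dot y_j=-\tfrac12\rho_jR'(u_j),
$$

which is Eq. (11) on the clocks $ds_j=\rho_j\,dt$.

**Existence.** Take the minimizer of Sec. S2.B. As $f$ varies, the numerator of $\sum_if_i/(u-a_i)$ ranges over all real polynomials of degree at most $M-2$. By interpolation, we can choose $f$ so that the $M-1$ quantities $k_j$ vanish initially. Integrating the last two identities of (S13) over time gives Eq. (12).

**Every solution is optimal.** Given a solution of (11) and (12), run the clocks $\dot s_j=\rho_j$ from zero. The rates are bounded below on the given compact trajectories. Hence some clock, say the $k$th, is the first to reach its final value, at a finite time $t_1$.

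Integrate the second identity of (S13) up to $t_1$ and subtract it from (12). Taking the difference between indices $i<i'$ gives

$$
\tau-t_1=\sum_j\int_{s_j(t_1)}^{\bar s_j}\frac{ds}{(a_{i'}-u_j)(u_j-a_i)}.
$$

For $(i,i')=(1,M)$, all integrands are positive. For $(i,i')=(k,k+1)$, the $k$th interval is empty and all other integrands are negative. Therefore $t_1=\tau$, and all clocks finish together.

Set $\dot\vartheta_i=\ell_i/P_i$. By (12) and (S13), $\vartheta_i$ moves monotonically from $0$ to $\mathcal L_i$. We have constructed a positive solution of Hamilton's equations that lies in the sectors and has the required endpoints. By Sec. S2.B, it is a minimizer, and it is regular when $\ln(p_0/p_f)$ is bounded.

Its action is $\mathcal E\tau-\int v\,dt$. Equation (S15) gives $\mathcal E=\frac12\sum_i(\ell_i^2+f_ia_i)$, and (S13) gives $\int v\,dt=\sum_j\bar s_j$. This proves Eq. (13). ∎

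## S5. Long horizons: proof of Theorem 4

### A. The endpoint cost

Jensen's inequality and the arithmetic–geometric mean inequality give, for $u>1$,

$$
\frac1{u^2}\le\Bigl\langle\frac1{u-h}\Bigr\rangle\Bigl\langle\frac1{u+h}\Bigr\rangle\le\frac{u^2}{(u^2-1)^2}.
$$

Substitute $w=\sqrt{u^2-1}$ in Eq. (14). The measure becomes $dw$, and the logarithm lies between $0$ and $2\ln(1+w^{-2})$. We use

$$
\frac1\pi\int_0^\infty\ln\frac{w^2+a^2}{w^2+b^2}\,dw=a-b\qquad(a,b\ge0).
$$

It gives $0\le\Lambda\le2$. For finitely valued $h$, the product of the averages is $\prod_j(u^2-u_j^2)/\prod_i(u^2-a_i^2)$, and the same integral gives Eq. (15).

By dominated convergence, $\Lambda$ is weakly continuous in the law of $h$. In view of (S4), it suffices to prove Eq. (16) for finitely many levels, none equal to zero.

Put $U=1-v$. This is a convex function of $P$. Both $U$ and $\Lambda$ vanish at the law $P^*$ with mass $\frac12$ at each of $\pm1$. By (15), (S14), and (S13) at $a_i=\pm1$, the Fisher gradient of $\Lambda$ satisfies

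$$
|\nabla\Lambda|^2=\sum_j\frac{\rho_ju_j^2}{1-u_j^2}
=\frac12\sum_j\Bigl(\frac{\rho_j}{1-u_j}+\frac{\rho_j}{1+u_j}\Bigr)-v=U. \tag{S16}
$$

Along $P\sin^2\theta+P^*\cos^2\theta$, the Fisher speed is at most $2$, and $U\le U(P)\sin^2\theta$. Integrating over $0<\theta<\pi/2$ and using (S16) gives

$$
\Lambda\le2\sqrt U. \tag{S17}
$$

Finally, with $V=2\|\dot\psi\|$ the Fisher speed of a path,

$$
\mathcal A[p]+\frac\tau2=\frac12\int_0^\tau(V^2+U)\,dt .
$$

### B. Lower bound

Let $\Lambda_*$ be the smallest value of $\Lambda$ along the minimizer. By (S16), $|\dot\Lambda|\le V\sqrt U$. Together with (S17), this gives

$$
\frac{V^2+U}{2}\ge V\sqrt{U-\frac{\Lambda_*^2}{4}}+\frac{\Lambda_*^2}8
\ge|\dot\Lambda|\sqrt{1-\frac{\Lambda_*^2}{\Lambda^2}}+\frac{\Lambda_*^2}8,
$$

where the last square root is read as $1$ if $\Lambda_*=0$.

For $a\ge\Lambda_*$, we have $\int_{\Lambda_*}^a\sqrt{1-\Lambda_*^2/s^2}\,ds\ge a-\pi\Lambda_*/2$. Indeed, the integral minus $a$ is nonincreasing in $a$ and tends to $-\pi\Lambda_*/2$. Apply this before and after a time at which $\Lambda=\Lambda_*$:

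$$
S_\tau+\frac\tau2\ge\Lambda(p_0)+\Lambda(p_f)-\pi\Lambda_*+\frac{\tau\Lambda_*^2}8
\ge\Lambda(p_0)+\Lambda(p_f)-\frac{2\pi^2}\tau .
$$

### C. Upper bound

Consider the gradient flow $\dot u_j=-\rho_ju_j/\sqrt{1-u_j^2}$, with the conditional densities on the $X_i$ held fixed. Each $u_j$ moves toward the point $u_j^*$ of its closed gap nearest to zero. Since no level is zero, the closed segments from $u_j(0)$ to $u_j^*$ are disjoint and avoid $\pm1$.

The formula $\rho_j=-\prod_i(u_j-a_i)/\prod_{k\ne j}(u_j-u_k)$ shows that the vector field is smooth on the product of these segments. Its $j$th component vanishes at $u_j=u_j^*$. The flow therefore stays in the open simplex for all time. By (S16), it satisfies $\frac12(V^2+U)=-\dot\Lambda$.

Let $p^0(t)$ and $p^f(t)$ be the flows starting from $p_0$ and $p_f$. Define

$$
p(t)=p^0(t)\cos^2\theta+p^f(\tau-t)\sin^2\theta,\qquad\theta=\frac{\pi t}{2\tau}.
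$$

This path has the required endpoints. Its square root is the pointwise Euclidean norm of $\bigl(\sqrt{p^0}\cos\theta,\ \sqrt{p^f}\sin\theta\bigr)$. Hence

$$
V^2\le4\dot\theta^2+(V^0)^2\cos^2\theta+(V^f)^2\sin^2\theta,
$$

where $V^0$ and $V^f$ are the speeds of the two flows. Convexity of $U$ and $\Lambda\ge0$ now give

$$
S_\tau+\frac\tau2\le\Lambda(p_0)+\Lambda(p_f)+\frac{\pi^2}{2\tau}.
$$

This completes the proof of Theorem 4. ∎
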